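# Near-Minimax Regret for Private Contextual Federated Online Learning on Every Social Network, with One-Hop Sharing and a Public Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Wang, Guo, Gong and Zheng bound the regret of agents that recommend items privately over a social network with the help of a trusted third party. We remove the trusted party and determine the minimax regret over $T$ users, up to a factor $O((\ln T)^{9/4})$, for every network and every known arrival schedule. In our model a user's record (context, item and reward) travels at most one hop. All other messages, including the recommendation rules, are public and jointly $\varepsilon$-differentially private, with $0<\varepsilon\le1$. Rewards are Lipschitz in a $d_c$-dimensional context and weakly Lipschitz in the item, with near-optimality dimension $d_0$. Put $d=d_c+d_0$ and $q=2d_c+d_0+2$. When each agent serves $n\ge1/\varepsilon$ users, the rate is

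$$T^{\frac{d+1}{d+2}}+T(\varepsilon T)^{-\frac1{d+1}}+n(\varepsilon n)^{-\frac2q}\max_{U\neq\emptyset}\frac{|U|^{1-1/q}}{\max_w|U\cap\mathcal N[w]|^{1/q}},$$

where $U$ ranges over sets of agents and $\mathcal N[w]$ is a closed neighborhood. Our algorithm handles adversarial contexts and does not know $d_0$. The lower bound holds on cubic item spaces, for a sufficiently large constant in the near-optimality condition, and allows any finite amount of interaction.

**Index Terms**—Recommender system, differential privacy, federated learning, contextual bandits, social network, minimax regret.

## 1 Introduction

### 1.1 Motivation

Service providers learn faster when they pool their users' feedback, but a provider may be willing to show raw feedback to only a few partners. Zhou *et al.* [1] model the providers as the vertices of a graph $G$, facing a common contextual bandit with a very large item space. Their algorithms, T-PriDO and DT-PriDO, refine a context partition and an item-cluster tree, and exchange statistics through a trusted third party (TTP).

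Their main result [1, Theorem 3] is an upper bound on the regret after $n$ rounds per agent. The network enters through a multiplier $G_u$, which [1, Theorem 5] replaces in one term by the size of a dominating set. As printed, both bounds contain a term of order $n^{1+1/(d_c(1+p))}$ up to logarithms, where $p$ is a tuning parameter. They therefore do not certify sublinear regret, and no lower bound accompanies them.

We ask for the best regret achievable on a given network when no party is trusted by everyone. The answer also shows when a TTP is unnecessary.

### 1.2 Related Work and Technical Comparison

*Bandits with large item spaces.* Weak Lipschitz continuity and the near-optimality dimension come from Bubeck *et al.* [2]. The non-private exponent $(d+1)/(d+2)$ is classical [3], [4]. Our refinement scheme follows the adaptive binning of Perchet and Rigollet [5] and the phased node elimination of Li *et al.* [6], whose federated problem has no contexts.

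*Private contextual bandits.* The closest nonparametric results concern local privacy and $K$ arms. Chen and Rakhlin [7] obtain the rate $T(\varepsilon^2T)^{-1/(2d_c+2)}$ up to logarithms and a polynomial in $K$. Ma *et al.* [8] treat i.i.d. contexts. Without a margin condition, their upper bound is $T(\varepsilon^2T/K^2)^{-1/(2d_c+2)}$ up to logarithms. Substituting $K=r^{-d_0}$ arms at accuracy $r$ gives the denominator $2d_c+2d_0+2$ in the exponent. Local privacy corresponds to the edgeless graph with one user per agent, where our denominator is $2d_c+d_0+2$.

Private federated linear bandits are studied in [9], [10]. Luu [11] determines the regret under joint privacy for a single trusted learner with finitely many arms and contexts. None of these works characterizes the regret in terms of a graph of trust.

*Privacy on graphs.* Ghazi *et al.* [12] introduce differential privacy on trust graphs. For summation they prove an upper bound through fractional domination and a lower bound through the packing number, and these can differ polynomially. We use their device of letting a dominator privatize its neighbors' data. Dominators also appear in [1], [13]. Cai *et al.* [14] interpolate between central and local privacy for nonparametric regression with disjoint data sets.

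*Techniques.* We use the binary counters of [15], [16] and greedy set cover [17]. Our reassignment of unfinished jobs resembles Write-All scheduling [18]. The lower bound uses bump instances as in [3], [4] and a score calculation in the spirit of Barnes *et al.* [19]. In [19] each input belongs to one party. Here a record is seen by a whole neighborhood, and neighborhoods overlap arbitrarily. Lemma 6 handles this overlap.

### 1.3 Contributions

The following results hold in the model of Section 2. The rate $\mathcal R(G)$ is defined in (2).

1) We give an $\varepsilon$-private algorithm without a TTP whose regret is $O((\ln T)^{9/4}\mathcal R(G))$ under adversarial contexts (Theorem 3). It assigns different item clusters to different teams of dominators, which halves the contribution of $d_0$ to $q$.

2) For items in $[0,1]^{d_i}$, $d_0\le d_i$ and near-optimality constant at least $20^{d_i}$, every $\varepsilon$-private protocol has worst-case regret at least $\mathcal R(G)/576$. This holds for each graph and each schedule (Theorem 4).

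3) If agents also have private channels, while the rules remain public, the same lower bound holds with the square of $G$ in place of $G$ (Theorem 5). On the four topologies of [1], such channels therefore gain at most a polylogarithmic factor.

Section 2 sets up the problem. Sections 3 and 4 present and analyze the algorithms. Section 5 proves the lower bounds and evaluates the rate on examples. Section 6 concludes.

## 2 Problem Formulation

### 2.1 System Model

**Agents.** The agents are the vertices of an undirected graph $G=(W,E)$. The set $\mathcal N[a]$ consists of $a$ and its neighbors. There are $T\ge3$ users, and user $t$ arrives at agent $a_t$. The schedule $(a_t)$ is fixed and known, and every agent has at least one user. For $U\subseteq W$ let

$$n(U)=|\{t:a_t\in U\}|,\qquad \Delta(U)=\max_{w\in W}n(U\cap\mathcal N[w]).$$

Thus $\Delta(U)$ is the largest number of users of $U$ that one agent can see. In [1] each agent has $n$ users, so $T=n|W|$.

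**Users and items.** User $t$ has a context $c_t\in\mathcal C=[0,1]^{d_c}$, with $d_c\ge1$, which an adversary may choose from the entire past. The user receives an item $i_t$ from a common space $\mathcal I$ and returns a reward $y_t\in[0,1]$. Given the past, $c_t$ and $i_t$, the reward has mean $\mu(c_t,i_t)$. The *record* $z_t=(c_t,i_t,y_t)$ then becomes available to the agents in $\mathcal N[a_t]$.

**Public board.** An untrusted board replaces the TTP. Before the first user and after each user, a fixed finite sequence of agents post messages, with values in standard Borel spaces. Each message is drawn from a kernel that depends on the board so far and on the records available to its author. Private coins that an agent keeps over time are covered by conditioning on its earlier messages.

The recommendation is $i_t=\pi_t(c_t)$, where the rule $\pi_t:\mathcal C\to\mathcal I$ is determined by the board before step $t$. A rule can be randomized by posting a seed.

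### 2.2 Adversary Model

The adversary reads the board and may choose records adaptively. A *feed* specifies each record $z_t\in\mathcal C\times\mathcal I\times[0,1]$ as a measurable function of the board before step $t$.

**Definition 1.** A protocol is *$\varepsilon$-private* if, for any two feeds that differ at only one index, the laws $Q,Q'$ of the final board satisfy $Q(A)\le e^\varepsilon Q'(A)$ for every event $A$.

Throughout, $0<\varepsilon\le1$. The definition protects the context, item and reward of user $t$ against the other users and the agents outside $\mathcal N[a_t]$. Since the rules are functions of the board, it implies joint differential privacy by the billboard argument of [20].

The item shown to user $t$ may depend on that user's own context. Unlike [1], we do not try to hide this dependence, because doing so can force linear regret [21]. Also, our lower bounds use the facts that the rules are public and that the logged item is protected. They do not cover joint privacy with secretly randomized recommendations, which can be cheaper [11].

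### 2.3 Performance Analysis

Assume that every context has an optimal item. Let $\mu^*(c)=\max_i\mu(c,i)$ and $\delta(c,i)=\mu^*(c)-\mu(c,i)$. Let $D$ be a dissimilarity on $\mathcal I$, and write $r_h=2^{-h}$.

**Assumption 1.** For all $c,c',i,i'$:

(a) $|\mu(c,i)-\mu(c',i)|\le\|c-c'\|_\infty$;

(b) $\delta(c,i)\le\delta(c,i')+\max\{\delta(c,i'),D(i,i')\}$.

**Assumption 2.** Nested partitions $\mathcal P_0=\{\mathcal I\},\mathcal P_1,\dots$ of $\mathcal I$ are given. Each cluster $X\in\mathcal P_h$ has diameter at most $r_h$, at most $b$ children, and a fixed representative $x_X\in X$.

**Assumption 3.** There are $C_0\ge1$ and $d_0\ge0$ such that, for all $c$ and $h$, at most $C_0r_h^{-d_0}$ clusters of $\mathcal P_h$ contain an item $i$ with $\delta(c,i)\le r_h$.

Assumptions 1 and 2 are normalized forms of those in [1]. A context Lipschitz constant $L_c>1$ is handled by starting from $\lceil L_c\rceil^{d_c}$ cells. The binary tree of [1] gives Assumption 2 after truncating $D$ at 1 and merging consecutive depths. Assumption 3 is the near-optimality condition of [2], taken uniformly over contexts.

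The regret is $R=\sum_{t\le T}\delta(c_t,i_t)$. Put $d=d_c+d_0$ and $q=2d_c+d_0+2$. For nonempty $U\subseteq W$ define

$$\rho(U)=\max\Big\{n(U)^{-\frac1{d+2}},\ \big(\varepsilon\, n(U)\big)^{-\frac1{d+1}},\ \big(\varepsilon^2n(U)\Delta(U)\big)^{-\frac1q}\Big\},\tag{1}$$

and let

$$\mathcal R(G)=\max_{\emptyset\ne U\subseteq W}n(U)\min\{1,\rho(U)\}.\tag{2}$$

Constants denoted by $C$ depend only on $d_c,d_0,b,C_0$.

## 3 Proposed Algorithm

### 3.1 Algorithm Description of Team Elimination

Team Elimination serves the users of a set $U\subseteq W$. The set is partitioned into $g$ *groups* with distinct *dominators*, and the group of dominator $w$ lies in $\mathcal N[w]$. Each record is forwarded only to the dominator of its agent. In Section 4 we run several copies on disjoint sets, so the analysis here allows up to $H+1$ copies, where $H=\lceil\log_2T\rceil$. Set

$$Z=2(H+1)\sum_{h=0}^H(2^{d_c}b)^h,\quad L=\ln(6ZT^2),\quad\lambda=\frac{4(H+1)}\varepsilon,\quad\eta=3L\lambda\sqrt{H+1}.$$

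Then $L\le C\ln T$ and $\eta\le C(\ln T)^{5/2}/\varepsilon$.

The algorithm maintains a partition of $\mathcal C$ into dyadic cells. A cell $B$ of level $h$ has side $r_h$ and a candidate set $\mathcal A(B)\subseteq\mathcal P_h$. Initially the only cell is $\mathcal C$, with $\mathcal A(\mathcal C)=\{\mathcal I\}$.

**Jobs.** A *job* consists of a cell $B$, a cluster $X\in\mathcal A(B)$ and a *team* of dominators. While it is open, it serves every user whose context is in $B$ and whose agent's dominator is in the team. These users receive $x_X$. A job of level $h$ with a team of size $m$ has the *quota*

$$\kappa=\frac{4L}{r_h^2}+\frac{4\eta\sqrt m}{r_h}.\tag{3}$$

**Counters.** Each member of the team keeps a stream with one entry for every step since the job opened. The entry is $(1,y_t)$ if $a_t$ is in the member's group and $c_t\in B$, and it is $(0,0)$ otherwise. Whenever a dyadic block of stream positions is completed, the member posts the block sum, adding independent Laplace noise of scale $\lambda$ to both coordinates.

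Every prefix is a union of at most $H+1$ dyadic blocks. Adding the corresponding posts over the team gives a noisy count $\tilde u$ and a noisy reward sum $\tilde s$ for the job.

**Algorithm 1: Team Elimination, in a cell $B$ of level $h$.**

1. Start with the list $\mathcal A(B)$.
2. *Begin a stage.* Let $k$ be the length of the list. Split the dominators as evenly as possible into $p=\min\{g,\lceil k/2\rceil\}$ teams. Open a job for each team, on distinct listed clusters. If $h=H$, leave these jobs open forever.
3. After each step, close every job with $\tilde u\ge\kappa$, and set $\hat\mu(X)=\tilde s/\tilde u$ for its cluster. Each freed team opens a job on a listed cluster not yet assigned in this stage.
4. If a freed team finds no such cluster, *end the stage*. Cancel the open jobs and let their clusters be the new list. If this list is nonempty, go to 2.
5. Once the list is empty, keep the clusters with $\hat\mu(X)\ge\max_{X'\in\mathcal A(B)}\hat\mu(X')-5r_h$. Split $B$ into its $2^{d_c}$ children. The candidates of each new cell are the children of the kept clusters.

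All ties are broken by fixed rules, so the board determines the state of the algorithm. Neither $d_0$ nor $C_0$ is used.

### 3.2 Differentially Private Framework

**Theorem 1.** Copies of Algorithm 1 on disjoint sets of agents together form an $\varepsilon$-private protocol.

*Proof:* Fix a board and two feeds that differ only at $t$. The board determines all cells, teams and jobs, as well as the records of both feeds. Under either feed its density is a product of Laplace densities centered at the block sums. The record at time $t$ contributes a vector of $\ell_1$-norm at most 2 to at most one position of one stream, and hence to at most $H+1$ blocks. The two vectors of centers thus differ by at most $4(H+1)$ in $\ell_1$. The density ratio is at most $e^{4(H+1)/\lambda}=e^\varepsilon$. □

### 3.3 Regret Analysis

For a job at a given time, let $u$ be the number of users it has served, $s$ the sum of their rewards, and $\bar s$ the sum of their mean rewards $\mu(c_t,i_t)$.

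**Lemma 1.** With probability at least $1-1/T$, the following event $\mathcal E$ holds. For every job of every copy, at all times,

$$|\tilde u-u|\le\eta\sqrt m,\qquad|\tilde s-s|\le\eta\sqrt m,\qquad|s-\bar s|\le\sqrt{uL/2},$$

where $m$ is the size of the job's team.

*Proof:* A stage with a list of length $k$ opens at most $k$ jobs and cancels at most $p-1<k/2$. A cell $B$ of level $h$ therefore opens at most $2|\mathcal A(B)|\le2b^h$ jobs, and there are at most $Z$ jobs in all. Number them in order of opening, and condition on the past when a given job opens.

A standard Laplace variable has moment generating function $(1-x^2)^{-1}\le e^{2x^2}$ for $|x|\le1/2$. Take $x=1/(2\sqrt l)$ in the Chernoff bound. A sum of at most $l$ such independent variables then exceeds $3L\sqrt l$ in absolute value with probability at most $2e^{1/2-3L/2}\le2e^{-L}$. Apply this with $l=m(H+1)$ to both coordinates and to each of the at most $T$ stream lengths.

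Whether the job serves user $t$ is decided before $y_t$ is drawn. The differences $y_t-\mu(c_t,i_t)$ of its successive users, padded with zeros, are therefore martingale differences with conditional range at most 1. For each $u\le T$, the Azuma–Hoeffding inequality bounds the failure probability of the third inequality by $2e^{-L}$. The total failure probability is at most $6ZTe^{-L}=1/T$. □

**Lemma 2.** On $\mathcal E$, every job serves at most $2\kappa$ users. If a job on $(B,X)$ of level $h$ closes, then $|\hat\mu(X)-\mu(c,x_X)|\le2r_h$ for all $c\in B$.

*Proof:* Put $\zeta=\eta\sqrt m\le\kappa/4$. At level $H$ we have $T\le\kappa$. At lower levels, just before a job serves a user, either it is new or $\tilde u<\kappa$. So it serves at most $\kappa+\zeta+1\le2\kappa$ users.

At closing $\tilde u\ge\kappa$, so $0<u\le2\tilde u$. With $\bar\mu=\bar s/u\in[0,1]$,

$$|\hat\mu(X)-\bar\mu|\le\frac{|s-\bar s|+|\tilde s-s|+\bar\mu|\tilde u-u|}{\tilde u}\le\sqrt{\frac L\kappa}+\frac{2\zeta}\kappa\le r_h.$$

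By Assumption 1(a), $|\bar\mu-\mu(c,x_X)|\le r_h$ for $c\in B$. □

**Lemma 3.** On $\mathcal E$, let $B$ be a cell of level $h$ created by the algorithm, and let $c\in B$. Then:

(i) some cluster of $\mathcal A(B)$ contains an optimal item for $c$;

(ii) $\delta(c,x_X)\le40r_h$ for every $X\in\mathcal A(B)$;

(iii) $|\mathcal A(B)|\le b^6C_0r_h^{-d_0}$.

*Proof:* Claims (i) and (ii) hold at the root. Suppose they hold for a cell $B$ that splits, and let $X^*\in\mathcal A(B)$ contain an optimal item for $c$. Assumption 1(b) gives $\delta(c,x_{X^*})\le r_h$. By Lemma 2, $\hat\mu(X^*)\ge\mu^*(c)-3r_h$, and every estimate is at most $\mu^*(c)+2r_h$. Hence $X^*$ is kept, which proves (i) for the child cell containing $c$.

A kept cluster $X$ has $\hat\mu(X)\ge\mu^*(c)-8r_h$, so $\delta(c,x_X)\le10r_h$. By Assumption 1(b), every item of $X$ has gap at most $20r_h=40r_{h+1}$. This proves (ii).

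For $h<6$, claim (iii) follows from $|\mathcal P_h|\le b^h$. For $h\ge6$, the ancestor at level $h-6$ of any candidate contains an item of gap at most $40r_h\le r_{h-6}$. Assumption 3 bounds the number of these ancestors, and each has at most $b^6$ descendants at level $h$. □

**Lemma 4.** On $\mathcal E$, a cell of level $h$ with $K$ candidates serves at most

$$\frac{16KL}{r_h^2}+\frac{16K\eta}{r_h}+\frac{40\eta\sqrt{gK}}{r_h}$$

users, however their arrivals are distributed among the groups.

*Proof:* In a stage with a list of length $k$, each team has size $m\le1+2g/k$. Hence $k\sqrt m\le k+\sqrt{2gk}$. By Lemma 2 and (3), the stage serves at most $8kL/r_h^2+8\eta(k+\sqrt{2gk})/r_h$ users. The list length at least halves from one stage to the next, so $\sum k\le2K$ and $\sum\sqrt{2k}\le5\sqrt K$. □

**Theorem 2.** Let Assumptions 1–3 hold, and put $N=n(U)$. On $\mathcal E$, the regret of Algorithm 1 on the users of $U$ is at most $CN\min\{1,\varrho\}$, where

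$$\varrho=\max\Big\{(L/N)^{\frac1{d+2}},\ (\eta/N)^{\frac1{d+1}},\ (\eta^2g/N^2)^{\frac1q}\Big\}.$$

*Proof:* The regret is at most $N$, so assume $\varrho\le1$. By Lemma 3(ii), the levels with $r_h<\varrho$ contribute at most $40N\varrho$ in total.

Level $h$ has at most $r_h^{-d_c}$ cells. By Lemmas 3 and 4, and since $d_c+d_0/2=q/2-1$, it contributes at most

$$C\big(Lr_h^{-(d+1)}+\eta r_h^{-d}+\eta\sqrt g\,r_h^{-(q/2-1)}\big).$$

Each of $d+1$, $d$ and $q/2-1$ is at least 1. The sum over levels with $r_h\ge\varrho$ is thus at most twice this expression evaluated at $\varrho$. By the definition of $\varrho$, each of the three terms is then at most $N\varrho$. □

**Remark 1.** If every dominator reported on every candidate, the last term of Lemma 4 would contain $K\sqrt g$ in place of $\sqrt{gK}$, and $q$ would become $2d_c+2d_0+2$. Fixing the assignment of clusters to teams in advance would also fail, since the adversary could keep one team's users out of a cell. The stages avoid both problems.

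## 4 Proposed Adaptive Algorithm

Theorem 2 applies to any dominating set. However, a dominator with few users adds as much noise as one with many. We therefore separate groups of very different sizes.

**Algorithm 2: Layered Team Elimination.**

1. Set $V=W$. While $V\neq\emptyset$, choose $w\in W$ maximizing $n(V\cap\mathcal N[w])$. Make $V\cap\mathcal N[w]$ a group with dominator $w$, and remove it from $V$.
2. For $l=0,\dots,H$, let layer $l$ consist of the groups whose number of users lies in $[2^l,2^{l+1})$. Let $g_l$ be the number of these groups and $U_l$ their union.
3. Run a separate copy of Algorithm 1 on each nonempty $U_l$.

### 4.1 Privacy and Regret Bound Analysis

**Lemma 5.** Every nonempty layer satisfies $g_l\,\Delta(U_l)\le2n(U_l)$.

*Proof:* When the first group of layer $l$ was chosen, we had $U_l\subseteq V$. The greedy rule gives $\Delta(U_l)\le\Delta(V)<2^{l+1}$. Also $n(U_l)\ge2^lg_l$. □

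**Theorem 3.** For every graph and schedule, Algorithm 2 is $\varepsilon$-private. Under Assumptions 1–3,

$$R\le C(\ln T)^{9/4}\,\mathcal R(G)$$

with probability at least $1-1/T$. The same bound holds for $\mathbb E[R]$.

*Proof:* Privacy is Theorem 1. Lemma 5 gives

$$\frac{g_l}{n(U_l)^2}\le\frac2{n(U_l)\Delta(U_l)}.$$

We have $d+1\ge2$ and $q\ge4$. The bounds on $L$ and $\eta$ then show that the quantity $\varrho$ of Theorem 2 for layer $l$ is at most $C(\ln T)^{5/4}\rho(U_l)$. On $\mathcal E$, each of the at most $H+1$ layers thus has regret at most $C(\ln T)^{5/4}\mathcal R(G)$. The complement of $\mathcal E$ adds at most $1\le\mathcal R(G)$ to the expectation. □

## 5 Lower Bounds and Network Structure

### 5.1 Information on the Board

Fix any $\varepsilon$-private protocol, a nonempty $U\subseteq W$, and a finite set of contexts with a distinguished member $c^\circ$. Let the rewards be binary, and call $\xi_t=(c_t,y_t)$ the *input* at time $t$.

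Fix $r,J,F>0$. We consider laws $P_\theta$, for $0\le\theta\le r$, under which $\xi_t$ has a conditional distribution $\nu_t^\theta$ that depends on the past only through the board. The parameter enters only through

$$\nu_t^\theta(c^\circ,1)=\nu_t^0(c^\circ,1)+\frac{\theta v_t}J,\qquad\nu_t^\theta(c^\circ,0)=\nu_t^0(c^\circ,0)-\frac{\theta v_t}J.\tag{4}$$

We require that:

- $v_t\in[0,1]$ is determined by the board before step $t$, and $v_t=0$ if $a_t\notin U$;
- $\sum_tv_t\le F$ on every board;
- both probabilities in (4) are at least $1/(4J)$ whenever $v_t>0$.

**Lemma 6.** For every event $A$ determined by the board,

$$|P_r(A)-P_0(A)|\le\frac{3r}2\min\Big\{\sqrt{\frac FJ},\ \frac{\varepsilon F}J,\ \frac{\varepsilon\sqrt{\Delta(U)F}}J\Big\}.$$

*Proof:* A fixed input sequence $\xi$ defines the feed $z_t=(c_t,\pi_t(c_t),y_t)$. There are finitely many $\xi$, so each message kernel has a density with respect to its average over $\xi$. Let $Q_\xi(\omega)$ be the product of these densities along the board $\omega$. By privacy the laws $Q_\xi$ are mutually absolutely continuous. The joint density of $(\xi,\omega)$ under $P_\theta$ is

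$$Q_\xi(\omega)\prod_t\nu_t^\theta(\xi_t\mid\omega),\tag{5}$$

which is a polynomial in $\theta$.

We give two representations $\frac{d}{d\theta}P_\theta(A)=\mathbb E_\theta[\mathbf 1_AS]$, each valid for all board events. Taking $A$ to be the whole space shows $\mathbb E_\theta S=0$. The derivative is therefore at most $\frac12\mathbb E_\theta|S|$ in absolute value. It suffices to bound $\mathbb E_\theta|S|$ and integrate over $\theta$.

*First bound.* Take $S=\sum_tS_t$ with $S_t=\partial_\theta\ln\nu_t^\theta(\xi_t\mid\omega)$. The $S_t$ are martingale differences with conditional second moments at most $8v_t^2/J$. Thus $\mathbb E_\theta|S|\le3\sqrt{F/J}$.

*Second bound.* Let $\xi^{t,y}$ be $\xi$ with its $t$-th entry replaced by $(c^\circ,y)$, and put

$$M_t=\frac{v_t}J\cdot\frac{Q_{\xi^{t,1}}(\omega)-Q_{\xi^{t,0}}(\omega)}{Q_\xi(\omega)}.$$

Differentiating the factor $\nu_t^\theta$ in (5) and summing over $\xi_t$ gives

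$$\frac{v_t}J\big(Q_{\xi^{t,1}}(\omega)-Q_{\xi^{t,0}}(\omega)\big)\prod_{t'\ne t}\nu_{t'}^\theta(\xi_{t'}\mid\omega).$$

This does not depend on $\xi_t$. Multiplying it by $\sum_{\xi_t}\nu_t^\theta(\xi_t\mid\omega)=1$ shows that we may take $S=\sum_tM_t$. By privacy, almost surely,

$$|M_t|\le(e^\varepsilon-e^{-\varepsilon})\frac{v_t}J\le\frac{3\varepsilon v_t}J.\tag{6}$$

Hence $\mathbb E_\theta|S|\le3\varepsilon F/J$.

*Third bound.* Define $M_t(\tau)$ like $M_t$, using only the densities of the first $\tau$ messages. It is zero if all these messages precede step $t$. Let $\mathcal G_\tau$ be generated by the first $\tau$ messages and the inputs that arrive before message $\tau+1$.

Given $\mathcal G_{\tau-1}$, message $\tau$ is drawn from its kernel for $\xi$. This kernel is almost surely equivalent to the kernel for $\xi^{t,y}$, so the ratio of their densities has conditional mean 1. If message $\tau$ follows step $t$, then $v_t$ is $\mathcal G_{\tau-1}$-measurable. Therefore $M_t(\tau)$ is a $P_\theta$-martingale that starts at 0 and ends at the bounded variable $M_t$.

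Let $w$ be the author of message $\tau$. Its kernel does not depend on $\xi_t$ unless $a_t\in\mathcal N[w]$. The increment $D_t(\tau)=M_t(\tau)-M_t(\tau-1)$ therefore vanishes unless $a_t\in U\cap\mathcal N[w]$. At most $\Delta(U)$ indices $t$ satisfy this condition. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$\mathbb E_\theta\Big(\sum_tM_t\Big)^2=\sum_\tau\mathbb E_\theta\Big(\sum_tD_t(\tau)\Big)^2\le\Delta(U)\sum_{t,\tau}\mathbb E_\theta D_t(\tau)^2=\Delta(U)\sum_t\mathbb E_\theta M_t^2.$$

By (6) the right side is at most $9\varepsilon^2\Delta(U)F/J^2$. □

### 5.2 Regret Lower Bound

Let $\mathcal I=[0,1]^{d_i}$, with $d_i\ge1$, the sup-norm and the dyadic partitions. Let $0\le d_0\le d_i$. For an integer $m\ge2$ put

$$s=\frac1m,\qquad r=\frac s8,\qquad J=m^{d_c},\qquad p=\max\{2,\lceil m^{d_0/d_i}\rceil\},\qquad K=p^{d_i}.$$

Then $p\le m$, $p\le2s^{-d_0/d_i}$ and $K\ge\max\{2,s^{-d_0}\}$.

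Let $c^1,\dots,c^J$ be the centers of the cubes of side $s$ that tile $\mathcal C$. Let $\Gamma=\{x^1,\dots,x^K\}$ be the centers of those that tile $[0,ps]^{d_i}$. For $\sigma\in\{1,\dots,K\}^J$ define

$$\mu_\sigma(c,x)=\frac12-\frac14\operatorname{dist}(x,\Gamma)+\frac14\sum_{j=1}^J\Big(\frac s2-\max\{\|c-c^j\|_\infty,\|x-x^{\sigma_j}\|_\infty\}\Big)_+.\tag{7}$$

**Lemma 7.** Each $\mu_\sigma$ takes values in $[1/4,3/4]$ and satisfies Assumptions 1 and 3 with $C_0=20^{d_i}$.

*Proof:* At most one term of the sum in (7) is positive at any $c$, so the sum equals the maximum of its terms. This gives the range. It also shows that $\mu_\sigma$ is $\frac14$-Lipschitz in $c$ and $\frac12$-Lipschitz in $x$, which implies Assumption 1.

Moving $x$ to a nearest point of $\Gamma$ does not decrease the sum. Hence $\delta(c,x)\ge\operatorname{dist}(x,\Gamma)/4$, and items of gap at most $r_h$ lie within $4r_h$ of $\Gamma$.

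If $r_h\le s$, these items meet at most $10^{d_i}K\le20^{d_i}r_h^{-d_0}$ clusters of $\mathcal P_h$. If $r_h>s$, they lie in one cube of side $ps+8r_h$, which meets at most $(ps/r_h+10)^{d_i}$ clusters. In this case $ps/r_h\le2s^{1-d_0/d_i}/r_h\le2r_h^{-d_0/d_i}$, so the count is at most $12^{d_i}r_h^{-d_0}$. □

**Theorem 4.** Let $\mathcal I=[0,1]^{d_i}$ as above, $0\le d_0\le d_i$ and $C_0\ge20^{d_i}$. For every graph, schedule and $\varepsilon$-private protocol, there is an instance satisfying Assumptions 1–3, with independent contexts and Bernoulli rewards, on which

$$\mathbb E[R]\ge\mathcal R(G)/576.$$

*Proof:* Let $U$ attain the maximum in (2). Put $N=n(U)$, $\bar\rho=\min\{1,\rho(U)\}$ and $m=\lceil2/\bar\rho\rceil$. Then $\bar\rho/3\le s\le\bar\rho/2$.

Give the users of $U$ independent uniform contexts from $\{c^1,\dots,c^J\}$. Give all other users the context $0$, at which $\mu_\sigma$ does not depend on $\sigma$. Draw $\sigma$ uniformly.

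Fix $j$ and all coordinates of $\sigma$ except $\sigma_j$. Let $P^k$ be the law when $\sigma_j=k$. Let $P^0$ be the law when the $j$-th term is deleted from the sum in (7). Put

$$\varphi_k(x)=\big(1-2\|x-x^k\|_\infty/s\big)_+.$$

The mean reward at $(c^j,x)$ is larger under $P^k$ than under $P^0$ by $r\varphi_k(x)$. At the other contexts in use, the means agree.

Let $Z_k(t)$ count the times $t'\le t$ with $a_{t'}\in U$ and $\varphi_k(\pi_{t'}(c^j))>0$. It is determined by the board before step $t$. Set

$$F=\frac{3N}{2K},\qquad A_k=\{Z_k(T)\le F\}.$$

The sets $\{\varphi_k>0\}$ are disjoint, so $\sum_kZ_k(T)\le N$. On every board, at most $2K/3$ of the events $A_k$ fail. Therefore

$$\frac1K\sum_kP^0(A_k)\ge\frac13.\tag{8}$$

Apply Lemma 6 with $P_0=P^0$, $c^\circ=c^j$ and

$$v_t=\varphi_k(\pi_t(c^j))\,\mathbf 1\{a_t\in U,\ Z_k(t)\le F\}.$$

Its hypotheses hold because $\sum_tv_t\le F$ and all mean rewards lie in $[1/4,3/4]$. On $A_k$ the truncation is inactive, so (5) gives $P_r(A_k)=P^k(A_k)$.

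Write $\rho_1,\rho_2,\rho_3$ for the three entries in (1). Using $r=s/8$, $J=s^{-d_c}$ and $F\le\frac32Ns^{d_0}$, we obtain

$$|P^k(A_k)-P^0(A_k)|\le\frac9{32}\min\Big\{\Big(\frac s{\rho_1}\Big)^{\frac{d+2}2},\Big(\frac s{\rho_2}\Big)^{d+1},\Big(\frac s{\rho_3}\Big)^{\frac q2}\Big\}\le\frac9{64}.$$

The last step uses $s\le\frac12\max_l\rho_l$. Together with (8), this gives $K^{-1}\sum_kP^k(A_k)\ge1/6$.

Under $P^k$, an item with $\varphi_k(x)=0$ has gap at least $r$ at $c^j$. For $a_t\in U$, the context $c_t$ equals $c^j$ with probability $1/J$, independently of $\pi_t$. Since $F\le3N/4$, the expected regret incurred at $c^j$ is at least

$$\frac rJ\,\mathbb E^k[N-Z_k(T)]\ge\frac{rN}{4J}P^k(A_k).$$

Average over $\sigma$ and sum over $j$. The average regret is at least $rN/24\ge N\bar\rho/576$, so some $\sigma$ attains this bound. □

### 5.3 Impact of Private Channels

An *extended protocol* gives $z_t$ to $a_t$ and lets any agent send private messages to any other, in a fixed finite order, in addition to posting. Each message is drawn from a kernel that depends on what its sender has seen. The rules $\pi_t$ are still determined by the board.

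Let $V_t$ consist of the board and all private messages with exactly one end in $\mathcal N[a_t]$. The protocol is $\varepsilon$-private if, for each $t$, Definition 1 holds for the law of $V_t$ when the feeds differ at $t$. This is a record-level form of trust graph privacy [12], and it permits information-theoretic secure computation. Algorithm 2 qualifies, since under a feed the other users' forwarded records are functions of the board.

Let $G^2$ join the agents at distance at most two in $G$, and let $\Delta_2$ be the quantity $\Delta$ computed in $G^2$.

**Theorem 5.** Under the hypotheses of Theorem 4, every $\varepsilon$-private extended protocol has worst-case expected regret at least $\mathcal R(G^2)/576$.

*Proof:* It suffices to prove Lemma 6 with $\Delta_2$ in place of $\Delta$. The proof of Theorem 4 then applies unchanged. The first bound of the lemma is proved as before.

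Put $\bar S_t=\mathbb E_\theta[S_t\mid V_t]$. Since $V_t$ includes the board, we may take $S=\sum_t\bar S_t$. Formula (5) holds for $(\xi,V_t)$, with $Q_\xi$ now the density of $V_t$. Let

$$f(\alpha)=\sum_{\xi:\,\xi_t=\alpha}Q_\xi(V_t)\prod_{t'\ne t}\nu_{t'}^\theta(\xi_{t'}\mid\omega).$$

By privacy, the values of $f$ are within a factor $e^\varepsilon$ of one another. Bayes' rule gives

$$|\bar S_t|=\frac{v_t}J\cdot\frac{|f(c^\circ,1)-f(c^\circ,0)|}{\sum_\alpha\nu_t^\theta(\alpha\mid\omega)f(\alpha)}\le\frac{3\varepsilon v_t}J.$$

This proves the second bound.

Let $I_t$ collect the inputs received in $\mathcal N[a_t]$ and the private messages within that set. Let $O_t$ be the same collection for its complement. Given $V_t$, the variables $I_t$ and $O_t$ are independent. This follows by induction along the protocol. Each new input or message is generated from the current $V_t$ and one side's variables, and is then appended to that side or to $V_t$. Both operations preserve conditional independence.

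Suppose that $a_t$ and $a_{t'}$ are at distance at least three, so that their closed neighborhoods are disjoint. Then $\bar S_{t'}$ is a function of $(V_t,O_t)$, and $S_t$ is a function of $(V_{t'},O_{t'})$. Also $S_t$ is a function of $(V_t,I_t)$, and $S_{t'}$ is a function of $(V_{t'},I_{t'})$. Conditional independence, used for $t$ and then for $t'$, gives

$$\mathbb E_\theta[\bar S_t\bar S_{t'}]=\mathbb E_\theta[S_t\bar S_{t'}]=\mathbb E_\theta[S_tS_{t'}]=0.$$

Only users of $U$ have $\bar S_t\ne0$, and at most $\Delta_2(U)$ of them are within distance two of any agent. Bounding each remaining product by the mean of the two squares gives

$$\mathbb E_\theta S^2\le\Delta_2(U)\sum_t\mathbb E_\theta\bar S_t^2\le9\varepsilon^2\Delta_2(U)F/J^2.$$

This is the third bound. □

**Remark 2.** If every ball of radius two is covered by $\chi$ closed neighborhoods, then $\Delta_2\le\chi\Delta$, and so $\mathcal R(G^2)\ge\chi^{-1/q}\mathcal R(G)$. The star, complete, circular and edgeless networks of [1] all have $\chi\le2$. On them, Algorithm 2 is near-optimal among extended protocols too.

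### 5.4 Impact of Network Structure

Define

$$\Psi(G)=\max_{\emptyset\ne U\subseteq W}\frac{|U|^{1-1/q}}{\max_w|U\cap\mathcal N[w]|^{1/q}}.$$

**Corollary 1.** Suppose each agent has $n\ge1/\varepsilon$ users. For the class of instances in Theorem 4, the minimax expected regret of the $\varepsilon$-private protocols of Section 2 is, up to a factor $C(\ln T)^{9/4}$,

$$T^{\frac{d+1}{d+2}}+T(\varepsilon T)^{-\frac1{d+1}}+n(\varepsilon n)^{-\frac2q}\,\Psi(G).\tag{9}$$

*Proof:* Since $n(U)\ge\Delta(U)\ge n\ge1/\varepsilon$, we have $\rho(U)\le1$ for every nonempty $U$. Hence $\mathcal R(G)$ is the largest of the three terms in (9). Apply Theorems 3 and 4. □

The following consequences are in the setting of Corollary 1.

**Regular networks and stars.** If every closed neighborhood has $k$ members, averaging over $w$ gives $\max_w|U\cap\mathcal N[w]|\ge k|U|/|W|$, with equality for $U=W$. Hence $\Psi(G)=|W|^{1-1/q}k^{-1/q}$. In a star, the center sees every set $U$. For the networks of [1] we obtain:

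| Network | $\Psi(G)$ |
|---|---|
| Complete or star | $\lvert W\rvert^{1-2/q}$ |
| Circular | $3^{-1/q}\lvert W\rvert^{1-1/q}$ |
| Edgeless | $\lvert W\rvert^{1-1/q}$ |

**When a TTP is unnecessary.** A TTP that sees all records and publishes private rules corresponds to the complete graph. There the third term of (9) is at most the second, because $q\le2d+2$. If $G$ has domination number $\gamma$, then $\max_w|U\cap\mathcal N[w]|\ge|U|/\gamma$, so $\Psi(G)\le\gamma^{1/q}|W|^{1-2/q}$. The third term is therefore at most the second whenever

$$\gamma\le(\varepsilon T)^{d_0/(d+1)}.$$

In this range Algorithm 2 attains, up to logarithmic factors, the best regret possible with such a TTP.

**The domination number does not determine the network term.** Let $|W|=k^2$. A disjoint union of $k$ cliques of size $k$ has $\gamma=k$ and $\Psi=k^{1/q}|W|^{1-2/q}$.

Now take a star on $k^2-k$ agents and attach a path on the remaining $k$. This graph also has $\gamma=\Theta(k)$. Any set $U$ either has at least half its members in the star, or has $|U|\le2k$. Since $q\ge4$, both cases give $\Psi\le2|W|^{1-2/q}$. The two network terms differ by a polynomial factor.

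## 6 Conclusion

For one-hop sharing with a private public board, Theorems 3 and 4 determine the minimax regret up to a factor $O((\ln T)^{9/4})$ on every network and schedule. The network matters through the sets of agents that have many users, few of whom any single agent can see. Greedy layers and teams of dominators attain this rate without a trusted third party.

We have not optimized the logarithmic factor or the amount of communication. For protocols with private channels, our bounds match only when $\mathcal R(G^2)$ and $\mathcal R(G)$ are comparable. Our lower bounds do not cover secret recommendation rules or approximate differential privacy.
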